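# False Discovery Rate Control under Average Validity with Gaussian Jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Benjamini–Hochberg (BH) procedure is the standard tool for selecting from a large pool while controlling the false discovery rate (FDR). With heterogeneous data, null p-values are often valid only on average. BH then exceeds its level even under independence, and the best known finite-sample remedy divides the level by 1.93. We show that no constant factor has to be lost. It suffices to draw one standard normal variable $Z$ and replace the critical values $\alpha k/m$ by
$$\frac{\alpha}{m}\Big(k-3+Z\sqrt{2(k-3)}\Big).$$
The FDR is then at most $\alpha$ in every finite sample. The constant 2 is optimal: no valid threshold procedure can dominate such a rule whose perturbation is centered and has smaller variance. The method extends to unknown local dependence, where its variance is optimal within a factor of two. It also gives finite-sample conformal selection with continuous losses for clustered data that are neither exchangeable nor identically distributed.

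## 1 Introduction

Prediction systems are routinely used to shortlist candidates, such as compounds to synthesize or transactions to audit. The natural requirement on a shortlist is a ratio constraint: the expected fraction of mistakes among the selected items should be at most $\alpha$. The BH procedure [5] meets this requirement when the p-values are independent and every null p-value is valid.

Validity of every p-value is a strong demand. A score calibrated on a pooled population may be too optimistic for some units and too pessimistic for others. The resulting p-values are valid only on average, and are called *compound* p-values [1, 11]. Barber and Samworth [4] prove that BH on independent compound p-values has FDR at most $1.93\alpha$, and give an example with FDR $7\alpha/6$. Rescaling BH therefore costs a constant fraction of the level. Dependence within clusters is a second obstacle, and the general remedy [6] costs a factor of order $\log m$. These results leave the following question open:

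*Can the FDR be controlled in finite samples under average validity without losing a constant factor against BH, and what is the smallest possible price?*

We answer it by randomizing the critical values. BH fails because one null p-value can tip the procedure into accepting a large batch that contains it. A common Gaussian perturbation makes this unlikely. The remaining error is paid for by the conservative draws, which lower the error rate by more than the liberal draws raise it. The two effects balance when the $k$-th critical value, measured in units of $\alpha/m$, has variance about $2k$.

We make three contributions.

(i) We give a step-up procedure with finite-sample FDR control for compound p-values, each of which may depend arbitrarily on $d$ unknown others. Its mean critical values lie $6d+3$ steps below those of BH, whatever $\alpha$ and $m$ are.

(ii) We prove that a random shortfall of order $\sqrt{(d+1)k}$ steps is unavoidable for threshold procedures. For independent p-values and centered perturbations, our variance is exactly the smallest possible.

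(iii) We extend the guarantee to conformal selection with losses in $[0,1]$. The calibration and test data may be clustered and heterogeneous, and need to match only on average.

### 1.1 Related Work

**Testing under average validity.** Armstrong [1] showed that BH is asymptotically valid for compound p-values under weak dependence, and that the logarithmic correction of [6] is valid in finite samples. Ignatiadis, Wang and Ramdas [11] developed compound p-values and e-values. The closest work is [4], discussed above. We do not determine the worst-case constant of unmodified BH. We change the procedure so that the constant disappears.

**Dependence and randomization.** Nguyen and Fithian [16] controlled the FDR for individually valid p-values with a known dependency graph. We need only a bound on neighborhood sizes. Fithian and Lei [10] used conditional calibration with random pruning, and Xu and Ramdas [17] used randomization to improve procedures for arbitrary dependence. Adding noise to limit selection bias is familiar from adaptive data analysis [7], and noisy versions of BH were studied for privacy [8]. Our proof uses two classical devices: leave-one-out analysis of step-up rules [9], and the harmonic-sum bound of [6], which we restrict to a random window. The new ingredient is the Gaussian inequality in Lemma 1.

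**Conformal selection.** Jin and Candès proved FDR control for exchangeable data [12] and under covariate shift [13]. Lim [15] bounded the excess FDR of BH on weighted conformal p-values. Lee and Ren [14] showed that BH can fail on hierarchical data, and restored control with e-values under hierarchical exchangeability. Bai and Jin [2] treated continuous losses. Barber et al. [3] introduced fixed calibration weights for prediction sets without exchangeability. Our selection guarantee assumes no symmetry among units or clusters.

## 2 Problem Setting

### 2.1 Multiple Testing Problem

We observe $p_1,\dots,p_m\in[0,1]$, and an unknown set $\mathcal H_0\subseteq[m]$ indexes the true nulls. For a rejection set $\mathcal R$ of size $R$, define
$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{R\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
The expectation includes any randomness of the procedure. Fix $\alpha\in(0,1)$. We work with the rescaled values $x_i=mp_i/\alpha$ and their order statistics $x_{(1)}\le\dots\le x_{(m)}$.

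The *step-up rule* with critical values $\kappa(k)$ finds the largest $k$ with $x_{(k)}\le\kappa(k)$ and rejects the $k$ smallest p-values. BH has $\kappa(k)=k$. More generally, a *threshold procedure* rejects $\{i:x_i\le T\}$, where $T$ is any function of the p-values and an independent random seed. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2 Testing with Heterogeneous Data

We use two assumptions.

**Assumption 1 (Average Validity).** For all $t\in[0,1]$, $\ \sum_{i\in\mathcal H_0}\mathbb P(p_i\le t)\le mt$.

**Assumption 2 (Local Dependence).** Each $i\in\mathcal H_0$ has a set $\mathcal N_i$ of at most $d$ other indices such that $p_i$ is independent of $(p_l)_{l\notin\mathcal N_i\cup\{i\}}$.

Assumption 1 allows individual null p-values to be far from uniform, and even deterministic. Assumption 2 holds with $d=0$ for independent p-values, and with $d=b-1$ for independent clusters of size at most $b$. The procedure is given $d$ but not the sets $\mathcal N_i$.

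## 3 Main Results

### 3.1 FDR Control with Gaussian Jitter

Fix a sensitivity parameter $s>0$. Let $Z$ be a standard normal variable independent of the data, put $\xi=Z\sqrt{s/2}$, and define
$$r(x)=\Big(\sqrt{x+\xi^2}-\xi\Big)^2+3s,\qquad x\ge0. \tag{1}$$
This is the number of discoveries we require before using the threshold $x$. BH requires $x$ of them. The function $r$ is continuous, increasing and 2-Lipschitz. For $k>3s$, the inequality $k\ge r(x)$ is equivalent to $x\le\kappa(k)$, where
$$\kappa(k)=k-3s+Z\sqrt{2s(k-3s)}. \tag{2}$$

> **Algorithm 1: Jittered BH**
>
> **Input:** nonnegative $p_1,\dots,p_m$, level $\alpha$, sensitivity $s$.
> 1. Draw $Z$ and define $r$ by (1).
> 2. Sort the values $x_i=mp_i/\alpha$.
> 3. Set $R=\max\{k:k\ge r(x_{(k)})\}$, with $R=0$ if there is no such $k$.
>
> **Return** the indices of the $R$ smallest values.

The analysis rests on an inequality that involves no data. For a bounded function $f:[0,\infty)\to\mathbb R$, let
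$$K(f)=\sup\{x\ge0:f(x)\ge r(x)\},\qquad \sup\emptyset=0.$$
For two such functions, let
$$g(x;f_0,f_1)=\frac{\mathbf 1\{x\le K(f_1)\}}{r\big(x\vee K(f_0)\big)}. \tag{3}$$
This bounds the contribution to the FDP of a null at $x$ when the counting function of the data lies between $f_0$ and $f_1$. It is nonincreasing in $x$ and $f_0$, and nondecreasing in $f_1$.

**Lemma 1.** *For every fixed bounded $f$,*
$$\mathbb E\int_0^\infty g(x;f,f+s)\,dx\le1.$$
*The same holds if $Z$ is replaced by $-|Z|$ in (1).*

Appendix A.1 proves the lemma. It says that an uncertainty of $s$ counts, at all thresholds simultaneously, costs nothing in expectation.

**Theorem 1.** *Under Assumption 2, Algorithm 1 has the following guarantees.*

*(a) If Assumption 1 holds and $s\ge2d+1$, then $\mathrm{FDR}\le\alpha$.*

*(b) If $\mathbb P(p_i\le t)\le t$ for all $i\in\mathcal H_0$ and all $t\in[0,1]$, and $s\ge d$, then $\mathrm{FDR}\le\alpha|\mathcal H_0|/m$.*

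See Appendix A.2. Taking $d=0$ and $s=1$ gives the rule in the abstract. The theorem also holds with $-|Z|$ in place of $Z$. In that version $r(x)\ge x$, so the algorithm rejects only hypotheses that BH rejects.

### 3.2 The Price of Average Validity

#### 3.2.1 Power Guarantee

By (2), $\mathbb E\,\kappa(k)=k-3s$. The following comparison with BH holds for every data set.

**Proposition 1.** *Fix the p-values and $\varepsilon\in(0,1)$. Suppose BH at level $(1-\varepsilon)\alpha$ makes $k\ge6s/\varepsilon$ rejections. Then Algorithm 1 makes all of them with probability at least $1-\exp(-\varepsilon^2k/(16s))$.*

Appendix A.3 contains the proof. The effective level is thus at least $\alpha(1-O_P(\sqrt{s/k}))$. No regularity of the p-value distribution is needed.

#### 3.2.2 Optimality

We now show that the perturbation cannot be reduced, even by procedures that are not step-up rules. For a constant $c\ge0$ and a random variable $\zeta$, consider the critical values
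$$\kappa_{c,\zeta}(k)=k-c+\zeta\sqrt{k-c},\qquad k>c. \tag{4}$$
A threshold procedure *dominates* (4) if $\zeta$ is a function of its seed and it always rejects everything that this step-up rule rejects.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $d\ge0$, $c\ge0$ and a law for $\zeta$ with $\mathbb E\zeta^2<\infty$. Suppose that, for every $m$, some threshold procedure dominates (4) and has $\mathrm{FDR}\le\alpha$ whenever Assumptions 1 and 2 hold. Then:*

*(a) $\mathbb E\zeta\le0$, and if $\mathbb E\zeta=0$, then $\mathbb E\zeta^2\ge2(d+1)$.*

*(b) $\mathbb E\max\{-\zeta,0\}\ge\sqrt{d+1}/20$.*

The proof is in Appendix A.4. Algorithm 1 with $s=2d+1$ has $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=2(2d+1)$. It attains the bound in (a) when $d=0$, and is within a factor of two for every $d$.

Part (b) shows that the square-root order is necessary without centering as well. In particular, a valid deterministic rule of the form (4) must fall short of BH by order $\sqrt k$ steps. Randomization reduces the mean shortfall to a constant.

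### 3.3 Conformal Selection Without Exchangeability

In predictive selection, the null distribution is itself estimated. Test unit $j\in[m]$ has an observed score $S_j\in\mathbb R$ and an unobserved loss $L_j\in[0,1]$. Low scores indicate promising units. Calibration unit $i\in[n]$ has a score $S_i^*$ and an observed weighted loss $W_i\in[0,w]$. The default is $W_i=L_i^*/n$ and $w=1/n$, where $L_i^*$ is its loss.

**Assumption 3 (Matching on Average).** The calibration and test samples are independent. Within each sample, every unit is independent of the collection of all other units outside a set of at most $d$ neighbors. For all $t\in\mathbb R$,
$$\frac1m\sum_{j=1}^m\mathbb E\big[L_j\mathbf 1\{S_j\le t\}\big]\le\sum_{i=1}^n\mathbb E\big[W_i\mathbf 1\{S_i^*\le t\}\big]. \tag{5}$$

Condition (5) holds with the default weights for i.i.d. clusters of equal size. It also holds if the units have different types, possibly unobserved, that occur in the same proportions in both samples. Under covariate shift with a known bounded likelihood ratio, it holds after multiplying $W_i$ by that ratio.

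**Theorem 3.** *Under Assumption 3, run Algorithm 1 with*
$$p_j=(d+1)w+\sum_{i=1}^nW_i\mathbf 1\{S_i^*\le S_j\},\qquad s=2d+1+\frac{4(d+1)mw}{\alpha}.$$
*Then*
$$\mathbb E\left[\frac{\sum_{j\in\mathcal R}L_j}{R\vee1}\right]\le\alpha.$$

Appendix A.5 proves the theorem. Suppose $w=1/n$ and a constant fraction of the test units is selected. Proposition 1 then gives a relative perturbation of the level of order
$$\sqrt{(d+1)\Big(\frac1m+\frac1{\alpha n}\Big)}.$$
This vanishes as the number of clusters in both samples grows, however large each cluster is.

## 4 Numerical Illustration

Table 1 evaluates (2) in closed form for independent compound p-values. It reports $\kappa(k)/k$, the critical value relative to that of BH. The correction of [4] has ratio $1/1.93\approx0.52$ at every $k$.

**Table 1.** Relative critical values for $s=1$.

| $k$ | Mean | 5% quantile | 95% quantile | $\mathbb P(\kappa(k)>k/1.93)$ |
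|---|---|---|---|---|
| 10 | 0.70 | 0.08 | 1.32 | 0.69 |
| 25 | 0.88 | 0.44 | 1.32 | 0.91 |
| 100 | 0.97 | 0.74 | 1.20 | 0.999 |
| 1,000 | 1.00 | 0.92 | 1.07 | >0.9999 |
| 10,000 | 1.00 | 0.98 | 1.02 | >0.9999 |

The method is intended for problems with many more than $s$ discoveries. It never returns a nonempty set of size below $3s$, so rescaled BH can be preferable when discoveries are very few.

## 5 Conclusion

One Gaussian perturbation of the BH critical values restores finite-sample FDR control under average validity and unknown local dependence. It loses no constant factor, and for independent p-values its variance is the smallest possible among centered perturbations. The same inequality yields conformal selection for heterogeneous, clustered data. The exact variance for $d\ge1$ and the best constants in Theorem 3 remain open.

## Appendix A. Proofs of Main Results

We use the following consequence of the layer-cake formula. If $\mu((-\infty,t])\le\nu((-\infty,t])$ for all $t$, then
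$$\int h\,d\mu\le\int h\,d\nu\quad\text{for every nonincreasing }h\ge0. \tag{6}$$

### A.1 Proof of Lemma 1

Multiplying $x$, $f$ and $r$ by $2/s$ leaves the integral unchanged, so we may take $s=2$. When $Z=z$, we then have
$$r(x,z)=y^2+6,\qquad y=\sqrt{x+z^2}-z.$$
For $x>0$, the derivative in $x$ is
$$r'(x,z)=1-\frac{z}{\sqrt{x+z^2}}=\frac{2y^2}{x+y^2}, \tag{7}$$
which is nonincreasing in $z$. Let $K_0=K(f)$ and $K_1=K(f+2)$. Both are nondecreasing in $z$, and hence measurable. Since $x=y^2+2zy$ and $f$ is bounded, $K_0\le K_1\le C(1+|z|)$ for a constant $C$.

**Step 1. Reduction to a single threshold.** As $(x/r)'=1/r-xr'/r^2$,
$$\int_0^\infty g\,dx=\frac{K_0}{r(K_0)}+\int_{K_0}^{K_1}\frac{dx}{r}=\int_0^{K_1}\frac{dx}{r}-\int_0^{K_0}\frac{xr'}{r^2}\,dx.$$
The first integral on the right is at most $K_1/6$, and the second is at most the first. Both are therefore integrable. We will show that, for each $x>0$,
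$$\mathbb E\Big[\mathbf 1\{K_0\le x\}\frac{xr'}{r^2}\Big]\le\mathbb E\Big[\frac{\mathbf 1\{K_1\le x\}}{r}\Big]. \tag{8}$$
Given (8), Fubini's theorem yields
$$\begin{aligned}
\mathbb E\int_0^\infty g\,dx
&=\lim_{A\to\infty}\int_0^A\mathbb E\Big[\frac{\mathbf 1\{x<K_1\}}{r}-\mathbf 1\{x<K_0\}\frac{xr'}{r^2}\Big]dx\\
&\le\lim_{A\to\infty}\int_0^A\mathbb E\big[(x/r)'\big]\,dx
=\lim_{A\to\infty}\mathbb E\frac{A}{r(A,Z)}=1.
\end{aligned}$$
The last equality is dominated convergence. Indeed, $A/r(A,Z)=(y^2+2Zy)/(y^2+6)$ is at most $1+|Z|$ and tends to 1.

**Step 2. A change of variables.** Fix $x>0$ and parametrize $z$ by $y\in(0,\infty)$:
$$z(y)=\frac12\Big(\frac xy-y\Big),\qquad z'(y)=-\frac{x+y^2}{2y^2}.$$
Let $\mathcal Y_j=\{y:K_j(z(y))\le x\}$ for $j=0,1$, and put $v=\sqrt{y^2+2}$.

We claim that $y\in\mathcal Y_0$ implies $v\in\mathcal Y_1$. We have $z(v)<z(y)$ and $r(x,z(v))=r(x,z(y))+2$. By the monotonicity in (7), every $x'>x$ satisfies
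$$r(x',z(v))\ge r(x',z(y))+2>f(x')+2.$$
This proves the claim.

By (7), the left side of (8) equals
$$\int_{\mathcal Y_0}\frac{x\,\varphi(z(y))}{(y^2+6)^2}\,dy. \tag{9}$$
By the claim and $dv=(y/v)\,dy$, the right side is at least
$$\int_{\mathcal Y_0}\frac{\varphi(z(v))}{v^2+6}\cdot\frac{x+v^2}{2v^2}\cdot\frac yv\,dy. \tag{10}$$

**Step 3. Comparing the integrands.** Put $t=x/(vy)$, $\eta=y/v$ and $u=v^2\ge2$. Then $z(v)^2-z(y)^2=(1-t^2)/2$. The ratio of the integrand in (10) to that in (9) is therefore
$$e^{(t^2-1)/4}\,\frac{1+\eta t}{2t}\cdot\frac{(u+4)^2}{u(u+6)}. \tag{11}$$
For all $t>0$,
$$e^{(t^2-1)/4}\,\frac{1+t}{2t}\ge1,\qquad \frac{e^{(t^2-1)/4}}{2t}\ge\frac{e^{1/4}}{2\sqrt2}>0.45.$$
The first inequality follows from $e^{t^2-1}\ge t^2$ and $1+t\ge2\sqrt t$. For the second, the minimum is attained at $t=\sqrt2$.

Write $1+\eta t=\eta(1+t)+(1-\eta)$ and use $\eta\ge\eta^2=1-2/u$. This gives
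$$e^{(t^2-1)/4}\,\frac{1+\eta t}{2t}\ge\eta+0.45(1-\eta)\ge1-\frac{1.1}{u}.$$
Finally, for $u\ge2$,
$$(u-1.1)(u+4)^2-u^2(u+6)=0.9u^2+7.2u-17.6>0.$$
So (11) is at least 1, and (8) follows.

For $-|Z|$, the density is $2\varphi$ on $\{z\le0\}$. The map $z(y)\mapsto z(v)$ preserves this set, so the same argument applies. ∎

### A.2 Proof of Theorem 1

Let $N(x)=\#\{l:x_l\le x\}$. Suppose $R\ge1$. The set defining $K(N)$ then contains $x_{(R)}$. It also contains its supremum, because $N$ is nondecreasing and $r$ is continuous. Thus $k=N(K(N))$ satisfies $k\ge R$ and $k\ge r(K(N))\ge r(x_{(k)})$. By maximality of $R$,
$$R=N(K(N))\ge r(K(N)),\qquad \mathcal R=\{i:x_i\le K(N)\}.$$

For $i\in\mathcal H_0$, let $M_i$ be the counting function of the values indexed outside $\mathcal N_i\cup\{i\}$. Then
$$N-d-1\le M_i\le N. \tag{12}$$
Suppose $i$ is rejected. By (12), $x_i\le K(N)\le K(M_i+d+1)$. Moreover $N\ge M_i+1$ on $[x_i,\infty)$, so $K(N)\ge x_i\vee K(M_i+1)$. Hence
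$$\frac{\mathbf 1\{i\in\mathcal R\}}{R\vee1}\le g(x_i;M_i+1,M_i+1+d). \tag{13}$$
Let $F_i$ be the law of $x_i$. Since $x_i$ is independent of $(M_i,Z)$,
$$\mathrm{FDR}\le\sum_{i\in\mathcal H_0}\mathbb E\int g(x;M_i+1,M_i+1+d)\,F_i(dx). \tag{14}$$

In case (b), $F_i([0,x])\le\alpha x/m$. By (6) and Lemma 1, applied conditionally on $M_i$, each term of (14) is at most $\alpha/m$.

In case (a), (12) bounds every integrand in (14) by the same function $g(x;N-d,N+d+1)$. Assumption 1 gives $\sum_{i\in\mathcal H_0}F_i([0,x])\le\alpha x$. Therefore
$$\mathrm{FDR}\le\alpha\,\mathbb E\int_0^\infty g(x;N-d,N+d+1)\,dx\le\alpha,$$
by (6) and Lemma 1, applied conditionally on the data with $f=N-d$. ∎

### A.3 Proof of Proposition 1

We have $x_{(k)}\le(1-\varepsilon)k$ and $k>3s$, so it suffices that $\kappa(k)\ge(1-\varepsilon)k$. Since $\varepsilon k-3s\ge\varepsilon k/2$, this can fail only if $Z<-\varepsilon\sqrt{k/(8s)}$. That event has probability at most $\exp(-\varepsilon^2k/(16s))$. ∎

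### A.4 Proof of Theorem 2

It suffices to treat $d=0$. Given independent compound p-values, repeat each one $b=d+1$ times and apply the assumed procedure. Assumptions 1 and 2 hold for the copies, and the FDP at any threshold is unchanged. Since $\kappa_{c,\zeta}(bk)=b\,\kappa_{c/b,\,\zeta/\sqrt b}(k)$, we obtain a procedure that is valid for independent compound p-values and dominates (4) with $\zeta/\sqrt b$. The instances below are all independent.

**Step 1. A random family of instances.** Fix $\varepsilon\in(0,1/2]$ and $\Lambda\ge1$, put $\rho=1+\varepsilon$, and let $n\to\infty$. Define
$$n_1=\lceil(1-\alpha)n\rceil,\quad J_1=\lfloor\alpha(n+n^{2/3})\rfloor,\quad J_2=\lceil\alpha\rho n\rceil,\quad x_*=J_2/\alpha,$$
and set $M=\lfloor(J_2-J_1)/\varepsilon\rfloor$. For an integer $B\ge0$, the instance consists of the following hypotheses on the $x$ scale:

- $n_1$ non-nulls at 0 and $B$ non-nulls at $x_*$;
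- one deterministic null at $j/\alpha$ for each integer $j$ in $[1,J_1]$ or in $(J_2,J_2+n^{2/3}]$;
- $M$ independent nulls, each located at $x_*$ with probability $\varepsilon$ and having $p=1$ otherwise;
- further nulls with $p=1$, bringing the total to $m$.

Let $V\sim\mathrm{Bin}(M,\varepsilon)$ count the nulls at $x_*$. Its mean $\lambda=\varepsilon M$ satisfies $J_2-J_1-1\le\lambda\le J_2-J_1$. Hence Assumption 1 holds.

We draw $B=b_0+V'$, where $V'\sim\mathrm{Bin}(M',\varepsilon)$ is independent of $V$ and
$$M+M'=\Big\lceil\frac{\Lambda x_*}{\varepsilon(1-\varepsilon)}\Big\rceil.$$
The integer $b_0$ is chosen so that $N_*=n_1+J_1+B+V$ has mean within 1 of $x_*$. Then $\mathbb EB=(1-\alpha)\varepsilon n+O(1)$, and $\mathbb P(B<0)\to0$ by Chebyshev's inequality. Take $m$ to be a sufficiently large constant multiple of $n$, the same for all $B$. Permute the hypotheses uniformly at random.

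The p-value vector is then a uniformly random arrangement of a multiset determined by $V+V'$. On $\{B<0\}$, generate it in the same way, with $(B+V)\vee0$ values at $x_*$. Thus $I=\mathbf 1\{T\ge x_*\}$ is conditionally independent of $V$ given $V+V'$.

Put
$$U_n=\frac{x_*-N_*}{\sqrt{x_*}},\qquad \Delta_n=\frac{V-\lambda}{\sqrt n},\qquad Q_n=1+|\zeta|+|U_n|+|\Delta_n|.$$
The sequence $Q_n$ is bounded in $L^2$, and $U_n$ converges in law to a centered normal variable $U$ of variance $\Lambda$. On $\{B\ge0\}$, let $e_n=\sqrt n\,(\mathrm{FDP}-\alpha)/\alpha$. Validity for each $B\ge0$ and each permutation gives
$$\mathbb E\big[e_n\mathbf 1\{B\ge0\}\big]\le0. \tag{15}$$

**Step 2. Lower bounds on the FDP.** Assume $B\ge0$. In this step, $o(\cdot)$ terms are uniform over outcomes with $Q_n$ below any fixed bound. Constants $C$ may depend on $\alpha,c,\varepsilon,\Lambda$.

*Case $I=0$.* For $n_1<k\le n_1+J_1$ we have $x_{(k)}=(k-n_1)/\alpha\le n+(k-n)/\alpha$. By domination, $R\ge k$ whenever such a $k$ satisfies
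$$\frac{1-\alpha}{\alpha}(k-n)\le\zeta\sqrt{k-c}-c.$$
In that event,
$$\mathrm{FDP}-\alpha\ge1-\frac{n_1}{k}-\alpha\ge\frac{(1-\alpha)(k-n)-1}{k}.$$
Taking $k=n+\frac{\alpha}{1-\alpha}\zeta\sqrt n-o(\sqrt n)$ gives $e_n\ge\zeta-o(1)$.

We also have $e_n\ge-CQ_n$ on every outcome of this case. To see this, take $k=\lfloor n-\frac{\alpha}{1-\alpha}(|\zeta|\sqrt n+c)\rfloor$ if it exceeds $n_1$. Otherwise $|\zeta|\ge\sqrt n/C$, and the trivial bound $e_n\ge-\sqrt n$ suffices.

*Case $I=1$.* All $N_*$ hypotheses at or below $x_*$ are rejected, and every hypothesis above $x_*$ is null. If at least $j$ of the latter are rejected, then
$$\mathrm{FDP}-\alpha\ge\frac{J_1+V+j}{N_*+j}-\alpha\ge\frac{\alpha U_n\sqrt{x_*}+V-\lambda-1+(1-\alpha)j}{N_*+j}. \tag{16}$$
Taking $j=0$ and using $N_*\ge n$ gives $e_n\ge-CQ_n$.

For $0\le j\le n^{2/3}$ we have $x_{(N_*+j)}\le x_*+j/\alpha$. Hence the rule (4) makes at least $N_*+j$ rejections whenever
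$$\frac{1-\alpha}{\alpha}\,j\le\zeta\sqrt{N_*+j-c}-U_n\sqrt{x_*}-c. \tag{17}$$
We may therefore use $j=\frac{\alpha}{1-\alpha}(\zeta-U_n)_+\sqrt{x_*}-o(\sqrt n)$ in (16), which gives
$$e_n\ge\frac{\zeta\vee U_n}{\sqrt\rho}+\frac{\Delta_n}{\alpha\rho}-o(1).$$

When $Q_n$ is bounded and $n$ is large, $B>0$. So (17) with $j=0$ also shows that $\zeta>U_n+o(1)$ forces $I=1$. Since $U$ has a density and $U_n$ is independent of $\zeta$,
$$\mathbb P(I=0,\ \zeta>U_n)\to0. \tag{18}$$
Combining the two cases with (15) and the uniform integrability of $Q_n$, we obtain
$$\limsup_{n\to\infty}\mathbb E\Big[(1-I)\zeta+I\Big(\frac{\zeta\vee U_n}{\sqrt\rho}+\frac{\Delta_n}{\alpha\rho}\Big)\Big]\le0. \tag{19}$$

**Step 3. A limiting inequality.** Given $V+V'$, the variable $V$ is hypergeometric with mean $M(V+V')/(M+M')$. Since $M/(M+M')\to\alpha\varepsilon(1-\varepsilon)/(\Lambda\rho)$,
$$\mathbb E\Big[\frac{\Delta_n}{\alpha\rho}\,\Big|\,V+V'\Big]+\beta U_n\to0\ \text{ in }L^1,\qquad \beta=\frac{\varepsilon(1-\varepsilon)}{\Lambda\rho^{3/2}}.$$
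By the conditional independence in Step 1, we may replace $\Delta_n/(\alpha\rho)$ by $-\beta U_n$ in (19).

Let $\gamma=\rho^{-1/2}-\beta\in(0,1)$ and define
$$h(z,u)=\begin{cases}z/\sqrt\rho-\beta u,&z>u,\\ \min\{z,\gamma u\},&z\le u.\end{cases}$$
Outside the event in (18), the new integrand is at least $h(\zeta,U_n)$. The function $h$ has linear growth and is continuous off the diagonal. Therefore, with $U$ independent of $\zeta$,
$$\mathbb E\,h(\zeta,U)\le0. \tag{20}$$

**Step 4. The two conclusions.** For (a), let $\varepsilon\to0$ with $\Lambda$ fixed. On $\{\zeta\le U\}$,
$$0\le\zeta-h(\zeta,U)\le(1-\gamma)|U|\,\mathbf 1\{\gamma U<\zeta\le U\}.$$
The right side has expectation $o(\varepsilon)$, because $1-\gamma=O(\varepsilon)$ and $\mathbb P(\zeta=U)=0$. So (20) becomes
$$\mathbb E\zeta+\varepsilon\,\mathbb E\Big[\frac{\varphi(\zeta/\sqrt\Lambda)}{\sqrt\Lambda}-\frac\zeta2\,\Phi\big(\zeta/\sqrt\Lambda\big)\Big]+o(\varepsilon)\le0.$$
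Hence $\mathbb E\zeta\le0$. If $\mathbb E\zeta=0$, then
$$2\,\mathbb E\varphi\big(\zeta/\sqrt\Lambda\big)\le\sqrt\Lambda\,\mathbb E\Big[\zeta\Big(\Phi\big(\zeta/\sqrt\Lambda\big)-\frac12\Big)\Big]\le\varphi(0)\,\mathbb E\zeta^2.$$
Letting $\Lambda\to\infty$ gives $\mathbb E\zeta^2\ge2$.

For (b), replacing $\zeta$ by $\zeta\wedge0$ preserves domination, so assume $\zeta\le0$. Take $\varepsilon=1/2$ and $\Lambda=1$, so that $\beta>0.136$. For $z\le0$ we have $h(z,u)\ge z-\beta u\mathbf 1\{u<z\}$. Since $|\varphi'|\le1/4$, (20) gives
$$\mathbb E|\zeta|\ge\beta\,\mathbb E\varphi(\zeta)\ge\beta\Big(\varphi(0)-\frac{\mathbb E|\zeta|}4\Big).$$
Thus $\mathbb E|\zeta|\ge\beta\varphi(0)/(1+\beta/4)>1/20$. ∎

### A.5 Proof of Theorem 3

Put
$$H=\frac{(d+1)mw}{\alpha},\qquad X(t)=\frac m\alpha\sum_{i=1}^nW_i\mathbf 1\{S_i^*\le t\}.$$
Then $x_j=X(S_j)+H$ and $s=2d+1+4H$. For a nonnegative nondecreasing function $Y$, let $N_Y(x)=\#\{j:Y(S_j)\le x\}$. For two such functions, define
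$$G(t;Y_0,Y_1)=g\big(Y_0(t);\,N_{Y_1}-d,\ N_{Y_0}+d+1\big).$$
This is nonincreasing in $t$ and $Y_0$, and nondecreasing in $Y_1$.

**Step 1. The test sample.** Define the measures $\mu_j(A)=\mathbb E[L_j\mathbf 1\{S_j\in A\}]$ and $\nu_i(A)=\mathbb E[W_i\mathbf 1\{S_i^*\in A\}]$. Inequality (13) is deterministic, so it holds for every test unit $j$. Multiply it by $L_j$. The pair $(S_j,L_j)$ is independent of $(M_j,X,Z)$, so we may integrate it out and then apply (12). Using (5) and (6) afterwards,
$$\begin{aligned}
\mathbb E\frac{\sum_{j\in\mathcal R}L_j}{R\vee1}
&\le\sum_j\mathbb E\int G(t;X+H,X+H)\,\mu_j(dt)\\
&\le m\sum_i\mathbb E\int G(t;X+H,X+H)\,\nu_i(dt).
\end{aligned}\tag{21}$$

**Step 2. The calibration sample.** Let $X_i$ be $X$ with the terms of unit $i$ and its neighbors removed. Then $X_i\le X\le X_i+H$, and so
$$G(t;X+H,X+H)\le G(t;X_i+H,X_i+2H)\le G(t;X,X+2H).$$
The middle function is independent of $(S_i^*,W_i)$. Its expected integral against $\nu_i$ therefore equals $\mathbb E[W_i\,G(S_i^*;X_i+H,X_i+2H)]$. Hence (21) is at most
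$$m\sum_i\mathbb E\big[W_i\,G(S_i^*;X,X+2H)\big]. \tag{22}$$

**Step 3. Applying the Gaussian inequality.** Let $f=N_X-d-4H$, so that $f+s=N_X+d+1$. If $f(x)\ge r(x)$, then the Lipschitz property of $r$ gives
$$N_{X+2H}(x+2H)-d=N_X(x)-d\ge r(x)+4H\ge r(x+2H).$$
Thus $K(N_{X+2H}-d)\ge K(f)$, and $G(t;X,X+2H)\le g(X(t);f,f+s)$.

Order the calibration units by score, and let $P_i$ be the partial sums of $mW_i/\alpha$, with $P_0=0$. Then $P_i\le X(S_i^*)$. Since $g$ is nonincreasing in its first argument,
$$\frac m\alpha\sum_iW_i\,g\big(X(S_i^*);f,f+s\big)\le\sum_i\int_{P_{i-1}}^{P_i}g(x;f,f+s)\,dx\le\int_0^\infty g(x;f,f+s)\,dx.$$
The function $f$ is independent of $Z$, so Lemma 1 bounds (22) by $\alpha$. ∎
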